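\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\BA{\boldsymbol{A}} \def\BB{\boldsymbol{B}} \def\BF{\boldsymbol{F}}
\def\BH{\boldsymbol{H}} \def\BI{\boldsymbol{I}} \def\BL{\boldsymbol{L}}
\def\BP{\boldsymbol{P}} \def\BQ{\boldsymbol{Q}} \def\BS{\boldsymbol{S}}
\def\BT{\boldsymbol{T}} \def\BU{\boldsymbol{U}} \def\BX{\boldsymbol{X}}
\def\BY{\boldsymbol{Y}}
\def\Be{\boldsymbol{e}} \def\Bf{\boldsymbol{f}} \def\Bg{\boldsymbol{g}}
\def\Bh{\boldsymbol{h}} \def\Bu{\boldsymbol{u}} \def\Bv{\boldsymbol{v}}
\def\Bx{\boldsymbol{x}} \def\By{\boldsymbol{y}} \def\Bz{\boldsymbol{z}}
\def\Bd{\boldsymbol{\delta}} \def\Bxi{\boldsymbol{\xi}}
\def\Bzeta{\boldsymbol{\zeta}} \def\Bchi{\boldsymbol{\chi}}
\def\tG{\tilde{G}} \def\eps{\varepsilon} \def\F{\mathrm{F}} \def\ii{\mathrm{i}}
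\DeclareMathOperator{\err}{err}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{Shannon Graph Scattering Is Stable to Edge Edits\\ at a Tower-Type Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether graph scattering with Shannon wavelets, whose filters are discontinuous, is stable to the addition and removal of edges. We prove that it is, at every fixed depth, for unweighted graphs of bounded average degree and one-hot or similarly sparse features, with no assumption on the spectrum. The number of vertices that guarantees a given accuracy is a tower of exponentials of height linear in the depth, and such a tower is necessary even for one edge and maximal degree four. The stability comes from the integrality of the Laplacian, and it fails for weights arbitrarily close to one.
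\end{abstract}

\section{Introduction}\label{sec:intro}

A graph built from data is seldom known exactly. A citation is overlooked, or two users are linked by mistake, and features extracted from the graph should hardly change as a result. Mallat's scattering transform \cite{Mal12} is a convolutional network with fixed wavelet filters, which makes it a convenient model for proving statements of this kind. Zou and Lerman \cite{ZouL18} carried it over to graphs, using the spectral wavelets of Hammond et al.~\cite{HamVG11} and the unnormalized Laplacian.

The stability theorems of \cite{ZouL18} do not cover the experiments of that paper. For a graph with $N$ vertices, the theorems give a relative error of order $N^{-1/2}$. They assume Lipschitz filters, and changes of order $N^{-2}$ in the weights or of order $N^{-1}$ in all eigenpairs. The experiments use Shannon wavelets, whose filters are indicator functions of dyadic intervals, and one experiment adds or removes a whole edge. For this manipulation, which we call an \emph{edit}, the authors expected no general theorem.

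Later works have extended the theory considerably. Gama et al.~\cite{GamRB19,GamBR19} treat diffusion wavelets and integral Lipschitz filters, and Perlmutter et al.~\cite{PerTG19} treat general diffusion operators. Koke and Kutyniok \cite{KokK23} allow arbitrary Lipschitz filters, as well as a jump at the eigenvalue zero. Kenlay et al.~\cite{KenTD21} bound the effect of edits on filters that depend on the graph in a Lipschitz way. None of these bounds applies to a filter that jumps inside the spectrum. There the standard tool is the Davis--Kahan theorem \cite{DavK70}, which needs a spectral gap at the jump, and a large graph need not have a useful one.

The unnormalized Laplacian of an unweighted graph has a property that can replace a gap: its entries are integers. L\"uck \cite{Luc94} used the fact that few eigenvalues of an integer matrix can be very close to zero without being equal to it. Thom \cite{Tho08} and Ab\'ert, Thom and Vir\'ag \cite{AbeTV} extended this principle to other points of the spectrum. These results count eigenvalues. A scattering network poses a further problem, since its modulus can turn many orthogonal signals into nearly parallel ones, and a single unstable direction then affects all of them.

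This work shows that integrality nevertheless stabilizes every layer, and that the effect of the modulus governs the rate. Consider one-hot features, cutoffs at powers of two, and scattering paths of length at most $m\ge2$. Let $N_0$ be the size beyond which one edit between graphs of maximal degree four always causes a relative error of at most $\eps$. We prove that, for small $\eps$,
\begin{equation}\label{eq:tower}
\exp^{(m-1)}\big(c\,\eps^{-2}\big)\ \le\ N_0\ \le\ \exp^{(2m)}\big(C\eps^{-8}\big),
\end{equation}
where $\exp^{(n)}$ is the $n$-fold iterated exponential and $c,C>0$ do not depend on $\eps$. We know of no earlier bound, in either direction, for scattering with such filters.

Section \ref{sec:net} fixes the notation. Section \ref{sec:filter} bounds the effect of edits on a single filter. Section \ref{sec:stab} proves the stability of the network, which gives the upper bound in \eqref{eq:tower}. Section \ref{sec:sharp} proves the lower bound, and shows that the filter estimate is sharp and that neither integrality nor sparsity can be dropped.

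\section{Shannon wavelet scattering network}\label{sec:net}

Section \ref{sec:wav} describes the filters. Section \ref{sec:scat} recalls the transform of \cite{ZouL18} and defines the error that we study.

\subsection{Shannon wavelets on graphs}\label{sec:wav}

Graphs are undirected, without self-loops, and unweighted unless stated otherwise. They need not be connected. The Laplacian $\BL$ of a graph $G$ with $N$ vertices is its degree matrix minus its weight matrix. Its trace is $N$ times the average degree, and an edit changes it by a matrix of rank one.

For a real symmetric matrix $\BA$, let $\BP_E(\BA)$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue at most $E$. Fix $\omega>0$. On $[0,\infty)$, the Shannon filters $\hat\phi$ and $\hat\psi$ are the indicator functions of $[0,\omega]$ and $(\omega/2,\omega]$. With coarsest scale $-J\in\mathbb Z$ and cutoffs $E_j=2^j\omega$, the wavelet operators are
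\begin{equation}\label{eq:Q}
\BQ_{-J}=\BP_{E_{-J}}(\BL),\qquad \BQ_j=\BP_{E_j}(\BL)-\BP_{E_{j-1}}(\BL)\quad (j>-J).
\end{equation}
Stacking them vertically gives an isometry $\BQ$. A tilde marks the corresponding objects for a second graph $\tG$ on the same vertices.

We write $\norm{\cdot}$, $\norm{\cdot}_\F$ and $\norm{\cdot}_*$ for the operator, Frobenius and trace norms, and $\Bd_x$ for the indicator of a vertex $x$. The modulus $\abs{\BA}$ is taken entrywise, so $\norm{\BA}\le\norm{\abs{\BA}}$ and $\norm{\abs{\BA\BB}}\le\norm{\abs{\BA}}\norm{\abs{\BB}}$. A difference $\BA$ of two orthogonal projections has $\norm{\BA}\le1$, and hence $\norm{\BA}_\F^2\le\norm{\BA}_*$. Constants may change from line to line, and $C_d$ depends only on $d$.

\subsection{Scattering and its relative error}\label{sec:scat}

Let $\BF\in\mathbb C^{N\times D}$ be a nonzero feature matrix. For a path $p=(j_1,\dots,j_n)$ of scales larger than $-J$, of length $\abs p=n\ge0$, define
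\[
\BU[\emptyset]\BF=\BF,\qquad \BU[(p,j)]\BF=\abs{\BQ_j\BU[p]\BF},\qquad \BS[p]\BF=\BQ_{-J}\BU[p]\BF .
\]
We write $\BU[G][p]$ and $\BS[G][p]$ when the graph has to be named. For $0\le m\le\infty$, the relative error up to order $m$ is
\[
\err_m(G,\tG;\BF)=\frac1{\norm{\BF}_\F}\bigg(\sum_{\abs p\le m}\norm{\BS[G][p]\BF-\BS[\tG][p]\BF}_\F^2\bigg)^{1/2}.
\]
The three-layer networks tested in \cite{ZouL18} have $m=2$ and $J=3$.

Some condition on $\BF$ is unavoidable. If $a$ and $b$ are leaves with a common neighbor, then adding the edge $ab$ moves the eigenvalue of $\Bd_a-\Bd_b$ from $1$ to $3$. For $E_{-J}=2$ this signal has $\err_0=1$, however large the graph is. We measure the concentration of $\BF$ by
\[
\kappa(\BF)=\sqrt N\,\norm{\abs{\BF}}\big/\norm{\BF}_\F\ \ge 1 .
\]
The one-hot input $\BF=\BI$, which is used for graphs without vertex features \cite{BruL17,ZouL18}, has $\kappa=1$. A binary matrix with equal row sums and with column sums at most $b$ has $\kappa\le\sqrt b$.

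\section{Stability of the filters}\label{sec:filter}

We begin with a single cutoff. The result is stated for matrices, because we will also apply it to the removal of vertices.

\begin{theorem}\label{thm:filter}
Let $\BL$ and $\BL'$ be real positive semidefinite $N\times N$ matrices with traces at most $dN$. Assume that $\BL$ has integer entries and that $\BL-\BL'$ has rank at most $k$. Then for every $E>0$,
\begin{equation}\label{eq:real}
\norm{\BP_E(\BL)-\BP_E(\BL')}_*\le C\big(kN^2\log(3+d)\big)^{1/3}.
\end{equation}
If $E$ is rational with denominator $b$, then
\begin{equation}\label{eq:rat}
\norm{\BP_E(\BL)-\BP_E(\BL')}_*\le C\big(kN\log(b(3+d+E))\big)^{1/2}.
\end{equation}
The constant $C$ is absolute.
\end{theorem}

Since $d\le N$ for a graph, one edit gives $\err_0(G,\tG;\BI)\to0$ uniformly over all unweighted graphs, sparse or not. The order $\sqrt N$ in \eqref{eq:rat} is attained, as Theorem \ref{thm:sqrt} shows.

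The proof balances two terms. One is logarithmic in the width of a window at the cutoff, as in Anderson's orthogonality catastrophe \cite{And67}. The other is the number of eigenvalues in the window. It is controlled by the following form of the known estimates in \cite{Luc94,Tho08,AbeTV}, which we prove for completeness. Put $(\alpha,\beta)=(1/2,\log(3+d))$ in the setting of \eqref{eq:real}, and $(\alpha,\beta)=(1,\log(b(3+d+E)))$ in that of \eqref{eq:rat}.

\begin{lemma}\label{lem:window}
Let $s\ge1$ and $\rho=e^{-s}/2$. One of the intervals $(E-\rho,E]$ and $(E,E+\rho]$ contains at most $N(\beta/s)^\alpha$ eigenvalues of $\BL$, counted with multiplicity.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:window}}

Let $n_-$ and $n_+$ be the two counts. The product of the nonzero eigenvalues of a symmetric integer matrix is, up to sign, a coefficient of its characteristic polynomial, so its modulus is at least one. The matrix $\BL\otimes\BI-\BI\otimes\BL$ has the eigenvalues $\lambda_l-\lambda_{l'}$, and at least $2n_-n_+$ of them are nonzero with modulus at most $e^{-s}$. By concavity of the logarithm,
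\[
2n_-n_+s\le\sum_{l,l'}\log(1+\lambda_l+\lambda_{l'})\le N^2\log(1+2d)\le 2N^2\log(3+d).
\]
In the rational case, the integer matrix $b\BL-bE\BI$ gives $\prod_{\lambda_l\ne E}\abs{\lambda_l-E}\ge b^{-N}$. Hence $n_+s\le N\log b+N\log(1+d+E)$. \qed

\subsection{Proof of Theorem \ref{thm:filter}}

Let $\delta=k\beta/N$. Both bounds read $CN\delta^{\alpha/(1+\alpha)}$, and we may assume $0<\delta\le1$. Take $s=\beta\delta^{-1/(1+\alpha)}$, so that
\[
N(\beta/s)^\alpha=ks=N\delta^{\alpha/(1+\alpha)},\qquad s\ge\beta\ge1,\qquad s^2\ge N/k .
\]
Let $I$ be the interval given by Lemma \ref{lem:window}, let $a$ be its midpoint, and define
\[
h(\lambda)=\frac12-\frac1\pi\arctan\frac{\lambda-a}{\rho^2}=\frac12-\frac1\pi\int_{\rho^2}^\infty\operatorname{Re}\frac{1}{\lambda-a-\ii t}\,dt .
\]
This function differs from the indicator of $\lambda\le E$ by at most $\rho$ outside $I$ and by at most one inside $I$. The interval contains at most $ks$ eigenvalues of $\BL$ and, by interlacing, at most $ks+2k$ eigenvalues of $\BL'$. Since $\rho N\le N/s\le ks$,
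\[
\norm{\BP_E(\BL)-h(\BL)}_*+\norm{\BP_E(\BL')-h(\BL')}_*\le 6ks .
\]
By the resolvent identity, the resolvents of $\BL$ and $\BL'$ at $a+\ii t$ differ by a matrix of rank at most $k$. Its trace norm is at most $2k/t$, and also at most $\norm{\BL-\BL'}_*/t^2\le2dN/t^2$. We use the first bound for $t\le(3+d)N/k$ and the second beyond that point, and obtain
\[
\norm{h(\BL)-h(\BL')}_*\le\frac{2k}\pi\Big(1+\log\frac{(3+d)N}{k\rho^2}\Big)\le Cks .
\]
Adding the last two estimates proves the theorem. \qed

\section{Stability of the scattering transform}\label{sec:stab}

We now state the main stability result. It is uniform in the cutoffs and in the coarsest scale.

\begin{theorem}\label{thm:main}
For every $d$ there is a constant $A_d$ with the following property. Let $G$ and $\tG$ be graphs on the same $N$ vertices, with average degrees at most $d$, that differ by $k\ge1$ edits. Let $\omega$, $J$ and $\BF$ be arbitrary, let $m\ge0$ be an integer, let $0<\eps\le1$, and put $t_0=\big(A_d\,\kappa(\BF)(m+1)^2/\eps\big)^8$. If
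\begin{equation}\label{eq:size}
N/k\ge\exp^{(2m)}(t_0),
\end{equation}
then $\err_m(G,\tG;\BF)\le\eps$. If in addition $\sum_{\abs p=m+1}\norm{\BU[G][p]\BF}_\F^2\le\tau^2\norm{\BF}_\F^2$ for some $\tau\ge0$, then $\err_\infty(G,\tG;\BF)\le2(\eps+\tau)$. When $G$ is planar, \eqref{eq:size} can be replaced by $N/k\ge t_0^{9^m}$.
\end{theorem}

Thus, for fixed $d$, $m$ and $\kappa$, any $o(N)$ edits are harmless, including edits that disconnect the graph or split multiple eigenvalues.

Theorem \ref{thm:filter} alone does not give this. It says that few directions are unstable, and we must also show that the propagated features do not concentrate on them. The difficulty is that $\abs{\BQ_j}$ can have a large norm although $\BQ_j$ is a projection. Part (b) below shows that this is due to a small part of $\BQ$.

\begin{proposition}\label{prop:bank}
Let $G$ and $\tG$ have average degrees at most $d$ and differ by $k$ edits. For all $\omega$ and $J$ the following hold.
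\begin{enumerate}
\item[(a)] $\|\BQ-\tilde\BQ\|_\F\le C_d\,(k/N)^{1/8}\sqrt N$.
\item[(b)] For $0<\theta\le1$ there is a stack $\BB=(\BB_j)_{j\ge-J}$ of $N\times N$ matrices, finitely many of them nonzero, with
\[
\norm{\BQ-\BB}_\F\le\theta\sqrt N\quad\text{and}\quad\Big(\sum_j\norm{\abs{\BB_j}}^2\Big)^{1/2}\le\exp\exp(C_d\theta^{-5}).
\]
When $G$ is planar, the last bound can be replaced by $C_d\theta^{-8}$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition \ref{prop:bank}}

Let $0<\eta\le1/2$. We first show that only $O(\log(1/\eta))$ cutoffs matter. At most $d\eta N$ eigenvalues exceed $1/\eta$. To count the small ones, take a component with $n\ge2$ vertices and walk around a spanning tree. This maps a path with $2n-1$ vertices onto the component and uses each edge at most twice. Pulling a signal back to the path does not decrease its norm and at most doubles its Laplacian quadratic form. By the min--max principle, the $l$-th nonzero eigenvalue of the component is at least $2\sin^2\frac{\pi l}{4n-2}\ge l^2/(2n^2)$. So $\BL$ has at most $\sqrt2\,\eta N$ eigenvalues in $(0,\eta^2]$.

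Define $\BQ'$ as in \eqref{eq:Q}, with each $E_j$ replaced by the nearest point of $[\eta^2,1/\eta]$. Both $\BQ$ and $\BQ'$ have norm at most one, and they agree on eigenvectors with eigenvalue in $\{0\}\cup(\eta^2,1/\eta]$. Therefore
\begin{equation}\label{eq:clip}
\norm{\BQ-\BQ'}_\F^2\le C_d\,\eta N .
\end{equation}
The blocks of $\BQ'$ vanish outside a set of at most $C\log(1/\eta)$ indices that does not depend on the graph.

Part (a) is trivial if $k=0$ or $k>N/2$. Otherwise take $\eta=k/N$. By \eqref{eq:clip} for both graphs and by \eqref{eq:real},
\[
\|\BQ-\tilde\BQ\|_\F^2\le C_dN\big(\eta+\eta^{1/3}\log(1/\eta)\big)\le C_dN\eta^{1/4}.
\]

For (b), we approximate one projection $\BP_E(\BL)$. Let $\Delta=\eta^{-3}$, and obtain $\BL'$ from $\BL$ by setting to zero the rows and columns of the vertices of degree greater than $\Delta$. This is a positive semidefinite integer matrix, and $\BL-\BL'$ has rank at most $2d\eta^3N$. By \eqref{eq:real},
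\begin{equation}\label{eq:cut}
\norm{\BP_E(\BL)-\BP_E(\BL')}_\F^2\le C_d\,\eta N .
\end{equation}
Lemma \ref{lem:window}, applied to $\BL'$ with $s=\eta^{-2}$, gives an interval of length $\rho$ with at most $C_d\eta N$ eigenvalues. Let $g$ be the continuous function that is one to its left, zero to its right and linear on it. Put $\BX=\BL'/(2\Delta)$, whose spectrum lies in $[0,1]$, and form the Bernstein polynomial
\[
\BA=\sum_{l=0}^r g(2\Delta l/r)\binom rl\BX^l(\BI-\BX)^{r-l},\qquad r=\big\lceil\Delta^2/(\rho^2\eta)\big\rceil\le\exp(C\eta^{-2}).
\]
Since $g$ is $\rho^{-1}$-Lipschitz, $\norm{\BA-g(\BL')}\le\Delta/(\rho\sqrt r)\le\sqrt\eta$. With \eqref{eq:cut} this gives $\norm{\BP_E(\BL)-\BA}_\F^2\le C_d\eta N$. The symmetric matrices $\abs{\BX}$ and $\abs{\BI-\BX}$ have row sums at most one, so $\norm{\abs{\BA}}\le2^r$.

Obtain $\BB$ by replacing every projection $\BP_E(\BL)$ in the nonzero blocks of $\BQ'$ with its approximation. Then $\norm{\BQ-\BB}_\F^2\le C_dN\eta\log(1/\eta)\le C_dN\eta^{4/5}$. Taking $\eta$ to be a small multiple of $\theta^{5/2}$ proves (b).

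For planar $G$ we use a theorem of Lipton and Tarjan \cite{LipT80}: for every $n\ge1$, one can remove $O(N/\sqrt n)$ vertices so that all remaining components have at most $n$ vertices. Take $n=\lceil\eta^{-6}\rceil$ and define $\BL'$ by means of these vertices. Then \eqref{eq:cut} still holds. The projection $\BA=\BP_E(\BL')$ is block diagonal with blocks of size at most $n$, so $\norm{\abs{\BA}}\le\sqrt n$. The same choice of $\eta$ gives the bound $C_d\theta^{-8}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Normalize $\norm{\BF}_\F=\sqrt N$ and let $\theta=\eps/(m+1)^2$. Let $\BX_i$ consist of the matrices $\BU[G][p]\BF$ with $\abs p=i$, placed side by side. We construct matrices $\BY_i$ and numbers $K_i\ge1$ with
\begin{equation}\label{eq:Y}
\norm{\BX_i-\BY_i}_\F\le i\theta\sqrt N\quad\text{and}\quad\norm{\abs{\BY_i}}\le K_i .
\end{equation}
Start with $\BY_0=\BF$ and $K_0=\kappa(\BF)$. Given $\BY_i$, apply Proposition \ref{prop:bank}(b) with accuracy $\theta/K_i$, and let $\BY_{i+1}$ consist of the matrices $\abs{\BB_j\BY_i}$ side by side. The modulus is nonexpansive, so
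\[
\norm{\BX_{i+1}-\BY_{i+1}}_\F\le\norm{\BQ(\BX_i-\BY_i)}_\F+\norm{\BQ-\BB}_\F\norm{\BY_i}\le(i+1)\theta\sqrt N .
\]
Thus \eqref{eq:Y} holds at the next step with $K_{i+1}=K_i\exp\exp(C_d(K_i/\theta)^5)$.

Put $t_i=(A_dK_i/\theta)^8$, which agrees with the definition of $t_0$. If $A_d$ is large enough, then
\[
t_{i+1}\le t_i\exp(8e^{t_i/2})\le\exp\exp(t_i).
\]
In the planar case $K_{i+1}=C_dK_i(K_i/\theta)^8$, and so $t_{i+1}\le t_i^9$. In both cases the hypothesis gives $t_i\le N/k$ for all $i\le m$. Proposition \ref{prop:bank}(a) then yields $\|\BQ-\tilde\BQ\|_\F K_i\le\theta\sqrt N$. Combining this with \eqref{eq:Y} and $\|\BQ-\tilde\BQ\|\le2$, we get
\[
r_i:=\|(\BQ-\tilde\BQ)\BX_i\|_\F\le(2i+1)\theta\sqrt N,\qquad 0\le i\le m .
\]

Let $a_i=\|\BQ_{-J}\BX_i-\tilde\BQ_{-J}\tilde\BX_i\|_\F$ and $b_i=\|\BX_i-\tilde\BX_i\|_\F$. Then $b_0=0$ and
\[
a_i^2+b_{i+1}^2\le\|\BQ\BX_i-\tilde\BQ\tilde\BX_i\|_\F^2\le(r_i+b_i)^2 .
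\]
The numbers $z_i=(a_0^2+\dots+a_{i-1}^2+b_i^2)^{1/2}$ therefore satisfy $z_{i+1}\le z_i+r_i$. Hence $z_{m+1}\le(m+1)^2\theta\sqrt N=\eps\sqrt N$, which proves $\err_m\le\eps$.

Finally, because $\BQ$ is an isometry, the outputs of order greater than $m$ have total norm at most $\norm{\BX_{m+1}}_\F\le\tau\sqrt N$ on $G$. On $\tG$ they have total norm at most $\tau\sqrt N+b_{m+1}\le(\tau+\eps)\sqrt N$. The bound on $\err_\infty$ follows. \qed

\section{Sharpness of the stability bounds}\label{sec:sharp}

In this section $\omega=1$, so the cutoffs are powers of two. The main result shows that a tower of linear height is needed in Theorem \ref{thm:main}. We write $\log^{(n)}$ for the $n$-fold iterated logarithm.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $J\ge-2$. There is $c=c(m,J)>0$ such that for every sufficiently large $N$ there are connected graphs $G$ and $\tG$ on $N$ vertices, of maximal degree four, that differ by one edit and satisfy
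\[
\err_m(G,\tG;\BI)\ge c\,\big(\log^{(m-1)}N\big)^{-1/2}.
\]
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:lower} together give \eqref{eq:tower}. Already for three layers and $J=3$, the error can be of order $(\log N)^{-1/2}$, so no power of $N$ bounds it as in the Lipschitz setting of \cite{ZouL18}.

The next theorem matches \eqref{eq:rat}. It shows that for $J=-2$ and degrees at most five, the worst value of $\err_0(G,\tG;\BI)$ under one edit is exactly of order $N^{-1/4}$.

\begin{theorem}\label{thm:sqrt}
There is $c>0$ such that for every sufficiently large $N$ there are connected graphs on $N$ vertices, of maximal degree at most five, that differ by one edit and satisfy $\|\BP_4(\BL)-\BP_4(\tilde\BL)\|_\F^2\ge c\sqrt N$.
\end{theorem}

Lastly, both assumptions on the graphs in Theorem \ref{thm:main} are needed.

\begin{proposition}\label{prop:need}
There is $c>0$ such that, in each of the following cases, there are arbitrarily large connected graphs $G$ and $\tG$ that differ by one edge of weight one.
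\begin{enumerate}
\item[(a)] For any given $0<\tau<1$, all edge weights lie in $[1-\tau,1+\tau]$, each vertex has at most five neighbors, and $\err_0(G,\tG;\BI)\ge c$ for $J=-2$.
\item[(b)] The graphs are unweighted and dense, and $\err_1(G,\tG;\BI)\ge c$ for $J=-1$.
\end{enumerate}
\end{proposition}

The constructions use several known devices. Signed edges are realized by two-fold lifts, as in \cite{BilL06}. Paths with alternating weights have modes localized at their ends \cite{SuSH79}, and these modes couple the two ends at any distance \cite{CamGI07}. The weights in Proposition \ref{prop:need}(a) decrease geometrically, as in Wilson's chain \cite{Wil75}.

For Theorem \ref{thm:lower} we use the coupling of the ends to make one filter compute a fast Walsh--Hadamard transform. The modulus erases the signs of the result, so $2^\ell$ orthogonal inputs acquire a common component, at a cost of $O(\ell)$ vertices per input. The next layer then has $2^\ell$ times fewer inputs to handle, and it can afford a transform on $2^\ell$ bits. Repeating this produces the tower.

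\subsection{Basic building blocks}\label{sec:blocks}

A \emph{pair} $q$ consists of two vertices $q^+$ and $q^-$, and we put $\Be_q=(\Bd_{q^+}-\Bd_{q^-})/\sqrt2$. To join pairs $q$ and $q'$ with sign $\sigma$ is to draw the two edges $q^s(q')^{\sigma s}$, $s=\pm$. A \emph{row} is a family of pairs indexed by binary strings, called addresses. A \emph{link} from one row to the next is given by a matrix $\BB$ with entries in $\{0,\pm1\}$: we join $q$ to $q'$ with sign $\BB(q',q)$ whenever this entry is nonzero. A \emph{copy} is the link $\BB=\BI$. A \emph{merge}, a \emph{split} and a \emph{butterfly} respectively erase, create and transform one bit of the address, by the matrices
\[
\begin{pmatrix}1&1\end{pmatrix},\qquad\begin{pmatrix}1\\1\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&-1\end{pmatrix},
\]
and they preserve the other bits.

A \emph{junction} with input pair $q$ and output pair $q'$ consists of eight further vertices $x^{s,s'}$, $y^s$, $z^{s'}$, where $s,s'=\pm$, with the edges
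\[
q^sx^{s,s'},\qquad x^{s,s'}y^s,\qquad x^{s,s'}z^{s'},\qquad y^s(q')^+,\qquad z^{s'}(q')^- .
\]
We attach to it the orthonormal vectors
\[
\Bx=\tfrac12\sum_{s,s'}s\,\Bd_{x^{s,s'}},\qquad\By=\tfrac1{\sqrt2}(\Bd_{y^+}-\Bd_{y^-}),\qquad\Bz=\tfrac12(\Bd_{y^+}+\Bd_{y^-}-\Bd_{z^+}-\Bd_{z^-}).
\]
Its purpose is that the modulus converts $\By$ into $\Bz$, in the following sense:
\begin{equation}\label{eq:convert}
\Bg(z^+)=\Bg(z^-)=0\quad\Longrightarrow\quad\ip{\abs{\Bg},\Bz}\ge\abs{\ip{\Bg,\By}}/\sqrt2 .
\end{equation}

The \emph{blocks} are the pairs and, in each junction, the sets $\{x^{\pm,\pm}\}$ and $\{y^\pm,z^\pm\}$. In our graphs the vertices of a block have a common degree, which is at most four. We raise it to four by adding \emph{hubs}, which are new vertices adjacent to all vertices of one block. If a signal vanishes on the hubs and sums to zero on each block, then $4\BI-\BL$ acts on it by summing over neighbors. It thus acts across a link by $\BB$ forward and by $\BB^*$ backward, in the coordinates $\Be_q$. At a junction,
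\[
(4\BI-\BL)\By=\sqrt2\,\Bx,\qquad(4\BI-\BL)\Bx=\sqrt2(\Be_q+\By),\qquad(4\BI-\BL)\Bz=\sqrt2\,\Be_{q'},
\]
and the junction contributes $\sqrt2\,\Bx$ to $(4\BI-\BL)\Be_q$ and $\sqrt2\,\Bz$ to $(4\BI-\BL)\Be_{q'}$. These identities persist if hubs are joined to each other or to new vertices.

A \emph{chain} with weights $w_1,\dots,w_n$ is an orthonormal family $\Bxi_0,\dots,\Bxi_n$ such that
\[
(4\BI-\BL)\Bxi_l=w_l\Bxi_{l-1}+w_{l+1}\Bxi_{l+1},\qquad w_0=w_{n+1}=0 .
\]
Its span is invariant, and there $\BL=4\BI-\BT$, where $\BT$ is the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $w_l$. If all $w_l\le\sqrt2$, then $\norm{\BT}<3$. In that case $\BQ_3=\BP_8(\BL)-\BP_4(\BL)$ acts on the span as the projection onto the negative spectrum of $\BT$.

\begin{lemma}\label{lem:transfer}
Consider a chain whose weights are $\sqrt2$, then $n$ repetitions of $(\sqrt2,1)$, and then $\sqrt2,\sqrt2$. As $n\to\infty$, $\abs{\ip{\Bxi_0,\BQ_3\Bxi_{2n+3}}}\to1/6$.
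\end{lemma}

\begin{proof}
Deleting the two end indices from $\BT$ leaves the sum of a perfect matching of weight $\sqrt2$ and a matching of weight one. This matrix has no eigenvalue in $(-a,a)$, where $a=\sqrt2-1$. By interlacing, $\BT$ has at most two there.

Let $\Bh$ be supported on the even indices, with $\Bh(0)=1$ and $\Bh(2l)=(-1)^l2^{(1-l)/2}$ for $1\le l\le n+1$. Then $\norm{\Bh}^2\to3$ and $\norm{\BT\Bh}\to0$. The weights are palindromic, so the same holds for the mirror image of $\Bh$, which is supported on the odd indices.

The matrix $\BT$ has even size and nonzero weights, so it is invertible. Changing the signs of the odd coordinates turns it into $-\BT$. For large $n$, its eigenvalues in $(-a,a)$ are therefore $\pm\lambda$, with $0<\lambda\to0$. Their eigenvectors are $(\Bu\pm\Bu')/\sqrt2$, where $\Bu$ and $\Bu'$ are unit vectors on the even and odd indices. The distance of $\Bh$ from the span of $\Bu$ is at most $\norm{\BT\Bh}/a$. Hence $\abs{\Bu(0)}\to1/\sqrt3$, and likewise $\abs{\Bu'(2n+3)}\to1/\sqrt3$. The contribution of $-\lambda$ to the entry in question thus tends to $1/6$ in modulus.

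The other negative eigenvalues contribute the corner entry of $g(\BT)$, where $g$ is a fixed continuous function equal to one on $[-3,-a]$ and to zero on $[-a/2,3]$. This entry vanishes for polynomials of degree less than $2n+3$, so it tends to zero by the Weierstrass theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{The graphs.}
Let $n_0$ and $K$ be positive integers, to be fixed in terms of $m$ and $J$. Let $\ell_{m-1}$ be large, let $\ell_{i-1}=\lceil\log_2\ell_i\rceil$ for $2\le i\le m-1$, and let $\ell_0=0$. All limits refer to $\ell_{m-1}\to\infty$. Put
\[
\Omega_i=\{0,1\}^{\ell_i}\times\dots\times\{0,1\}^{\ell_{m-1}}\quad(0\le i<m),
\]
and let $\Omega_m$ contain only the empty address. For $0\le i\le m$, \emph{level} $i$ consists of one junction for each address in $\Omega_i$. For $1\le i\le m$, \emph{wire} $i$ is a sequence of rows that begins with the output pairs of level $i-1$ and ends with the input pairs of level $i$. It has the links listed below, each of them followed by a copy.
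\begin{itemize}
\item First come $\ell_{i-1}$ merges, which reduce the addresses from $\Omega_{i-1}$ to $\Omega_i$.
\item If $i<m$, there follow $\ell_i$ butterflies, one for each bit of the factor $\{0,1\}^{\ell_i}$.
\item If $i=m$, there follow $n_0$ repetitions of a split and a merge of an auxiliary bit.
\end{itemize}
All degrees are now at most four, and we add the hubs.

Let $o$ be the single pair reached after the first $\ell_{m-1}$ merges of wire $m$. The copy after $o$ consists of two edges, which we call the \emph{switch}. We call everything beyond it the \emph{tail}. Remove the switch and replace the tail by $K$ disjoint replicas. Join the hub of $o$ and the hubs of the first pairs of the $K$ tails in a path, and prolong this path with new vertices until there are $N$ vertices in all. Call the result $G_0$. For $1\le\nu\le K$, let $G_\nu$ be $G_0$ with a switch from $o$ to tail $\nu$. All these graphs are connected and have maximal degree four.

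\paragraph{The chains.}
We work in $G_\nu$ with $\nu\ge1$. Write $\By_i(b,\alpha)$ and $\Bz_i(b,\alpha)$ for the vectors of the junction of level $i<m$ with address $(b,\alpha)\in\{0,1\}^{\ell_i}\times\Omega_{i+1}$, and put
\[
\Bzeta_i(\alpha)=2^{-\ell_i/2}\sum_b\Bz_i(b,\alpha).
\]
Merges and butterflies satisfy $\BB\BB^*=2\BI$. For $1\le i<m$, following wire $i$ backward from $\By_i(b,\alpha)$ therefore gives a chain as in Lemma \ref{lem:transfer}, with $n=\ell_{i-1}+\ell_i$ and first vector
\begin{equation}\label{eq:walsh}
\Bxi_0=2^{-\ell_i/2}\sum_{b'\in\{0,1\}^{\ell_i}}(-1)^{b\cdot b'}\,\Bzeta_{i-1}(b',\alpha).
\end{equation}
Wire $m$ carries such a chain from $\Bzeta_{m-1}$ to the vector $\By_m$ of the junction in tail $\nu$. Its splits also have weight $\sqrt2$, since the vectors of this chain are symmetric in the auxiliary bit. Let $\gamma_i$ be the inner product of Lemma \ref{lem:transfer} for wire $i$, so that $\abs{\gamma_i}\to1/6$.

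For $\alpha\in\Omega_{i+1}$, let $V_i(\alpha)$ consist of the blocks up to and including level $i$ whose addresses end with $\alpha$, together with their hubs. The output pairs of level $i$ are excluded. In a chain of wire $i$, only the first vector meets the sets $V_{i-1}(\cdot)$.

\paragraph{Propagation.}
Fix $a=(a_1,\dots,a_{m-1})\in\Omega_1$, and let $\alpha_i=(a_{i+1},\dots,a_{m-1})$. Let $\Bf$ be the indicator of the vertex $y^+$ at level zero and address $a$. Put $\Bu_0=\Bf$ and $\Bu_i=\abs{\BQ_3\Bu_{i-1}}$. We claim that for $0\le i<m$ there is a real signal $\Bv_i$, supported in $V_i(\alpha_i)$, with
\begin{equation}\label{eq:claim}
\norm{\Bv_i}\le1,\qquad\norm{\Bu_i-\Bv_i}\le\sum_{l=1}^i2^{-\ell_l/2},\qquad\ip{\Bv_i,\Bzeta_i(\alpha_i)}\ge\tfrac12\,9^{-i}.
\end{equation}
For $i=0$ take $\Bv_0=\Bf$. Suppose that $\Bv=\Bv_{i-1}$ has been found.

Each bit of the factor $\{0,1\}^{\ell_i}$ defines a permutation of $V_i(\alpha_i)$, as follows. On the blocks that precede the butterfly of this bit, it flips the bit in the address. On the blocks that follow the butterfly, it keeps the address and, if the bit equals one, reverses the sign $s$ in $q^s$, $x^{s,s'}$ and $y^s$. Hubs follow their blocks, and all other vertices are fixed. This is an automorphism of $G_\nu$. Indeed, flipping the input bit of a butterfly reverses the sign of a join exactly when the output bit is one, and the other links of $V_i(\alpha_i)$ preserve this bit. Also, reversing $s$ preserves a junction and its edges to the output pair.

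Let $\Gamma$ be the group generated by these automorphisms, and let $\bar\Bv$ be the $\Gamma$-average of $\Bv$. It is the mean of $2^{\ell_i}$ translates of $\Bv$, one in each set $V_{i-1}(b',\alpha_i)$, so $\norm{\bar\Bv}\le2^{-\ell_i/2}$. Define
\[
\Bg=\BQ_3(\Bv-\bar\Bv),\qquad\Bv_i=\abs{\Bg}.
\]
The first two bounds in \eqref{eq:claim} follow because averaging and $\BQ_3$ are orthogonal projections and the modulus is nonexpansive. Since $\BQ_3$ commutes with $\Gamma$, the $\Gamma$-average of $\Bg$ is zero. Thus $\Bg$ vanishes at every vertex fixed by $\Gamma$. In particular, it vanishes outside $V_i(\alpha_i)$ and at the vertices $z^\pm$ of level $i$.

For $b\ne0$ the vector \eqref{eq:walsh} is orthogonal to $\bar\Bv$, and so
\[
\abs{\ip{\Bg,\By_i(b,\alpha_i)}}=\abs{\gamma_i\ip{\Bv,\Bxi_0}}=\abs{\gamma_i}\,2^{-\ell_i/2}\ip{\Bv,\Bzeta_{i-1}(\alpha_{i-1})}.
\]
Summing \eqref{eq:convert} over $b$ gives
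\[
\ip{\Bv_i,\Bzeta_i(\alpha_i)}\ge(1-2^{-\ell_i})\frac{\abs{\gamma_i}}{\sqrt2}\,\ip{\Bv,\Bzeta_{i-1}(\alpha_{i-1})}.
\]
As $6\sqrt2<9$, this proves \eqref{eq:claim} for large $\ell_{m-1}$.

The chain of wire $m$ now gives $\abs{\ip{\BQ_3\Bu_{m-1},\By_m}}\ge\frac1{12}9^{1-m}-o(1)$. Since $9\sqrt2>12$, at the junction of tail $\nu$ we have, for large $\ell_{m-1}$,
\begin{equation}\label{eq:arrive}
\Bu_m(y^+)+\Bu_m(y^-)\ge9^{-m}.
\end{equation}

\paragraph{The output.}
Let $\Bchi_\nu$ vanish outside tail $\nu$, grow linearly along its rows from zero on the first pair to one on the input pair of its junction, and equal one from there on. Hubs take the value of their block. For an absolute constant $C_1$,
\[
\norm{\Bchi_\nu}^2\le C_1n_0,\qquad\norm{\Bchi_\nu-\BQ_{-J}\Bchi_\nu}^2\le2^J\ip{\Bchi_\nu,\BL\Bchi_\nu}\le2^JC_1/n_0 .
\]
Fix $n_0$ so that the last bound is at most $(9^{-m}/2)^2$. Let $p=(3,\dots,3)$ have length $m$. Both $\Bu_m$ and $\Bchi_\nu$ are nonnegative, so \eqref{eq:arrive} gives
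\[
\ip{\BS[G_\nu][p]\Bf,\Bchi_\nu}=\ip{\Bu_m,\BQ_{-J}\Bchi_\nu}\ge9^{-m}/2\ge c_1\norm{\Bchi_\nu},\qquad c_1:=\frac{9^{-m}}{2\sqrt{C_1n_0}} .
\]
On the other hand, the $\Bchi_\nu$ are orthogonal and $\norm{\BS[G_0][p]\Bf}\le1$. Fix $K=\lceil4/c_1^2\rceil$. Bessel's inequality and the triangle inequality in $\mathbb R^K$ give
\[
\bigg(\sum_{\nu=1}^K\norm{\BS[G_\nu][p]\Bf-\BS[G_0][p]\Bf}^2\bigg)^{1/2}\ge c_1\sqrt K-1\ge\frac{c_1}2\sqrt K .
\]
This holds for $\abs{\Omega_1}$ columns $\Bf$ of $\BI$. Hence some $\nu$ has $\err_m(G_0,G_\nu;\BI)\ge\frac{c_1}2(\abs{\Omega_1}/N)^{1/2}$. If we add the two edges of the switch one at a time, one of the two edits causes at least half of this error.

\paragraph{The size.}
For $1\le i<m$, wire $i$ and its two levels have $O(\abs{\Omega_{i-1}}+\ell_i\abs{\Omega_i})$ vertices. We have $\abs{\Omega_0}=\abs{\Omega_1}$, and $\ell_i\abs{\Omega_i}\le\abs{\Omega_{i-1}}$ for $i\ge2$. Wire $m$ and the tails have $O(\abs{\Omega_{m-1}}+Kn_0)$ vertices. So before the prolongation there are at most $C_2\ell_1\abs{\Omega_1}$ vertices, where $C_2=C_2(m,J)$.

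Given $N$, choose the largest $\ell_{m-1}$ for which this bound is at most $N$. Raising $\ell_{m-1}$ by one raises each $\ell_i$ by at most one, so $N\le2^mC_2\ell_1\abs{\Omega_1}$. Finally, $2^{\ell_{m-1}}\le N$ implies $\ell_1=O(\log^{(m-1)}N)$. Thus $\abs{\Omega_1}/N\ge c/\log^{(m-1)}N$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:sqrt}}

Consider a chain with positive weights $w_1,\dots,w_{2n+1}$ and $\Bxi_0=\Be_q$. Let $\tG$ be obtained by adding the edge $q^+q^-$, so that $\tilde\BL=\BL+2\Bxi_0\Bxi_0^*$. Put $h_0=1$ and $h_l=-h_{l-1}w_{2l-1}/w_{2l}$, and for $0\le i\le n$ put
\[
M_i=\sum_{l=0}^ih_l^2,\qquad R_i=\sum_{l=0}^i(w_{2l+1}h_l)^{-2}.
\]
These sums play the roles of mass and length in Krein's theory of strings.

\begin{lemma}\label{lem:string}
Let $A\ge1$ and $t_*>0$. Suppose that for every $t\in[2^{-r}t_*,t_*]$ there is an $i$ with $tM_i,\,tR_i\in[1/A,A]$. Then $\|\BP_4(\BL)-\BP_4(\tilde\BL)\|_\F^2\ge cr-C$, where $c,C>0$ depend only on $A$.
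\end{lemma}

\begin{proof}
We work in the span of the chain. Let $\Bg_t=(\BT^2+t^2)^{-1}\Bxi_0$, which is supported on the even indices, and let $\Phi(t)=\ip{\Bg_t,\Bxi_0}$. Then $1/\Phi(t)$ is the minimum of $\norm{\BT\Bg}^2+t^2\norm{\Bg}^2$ over vectors on the even indices with $\Bg(0)=1$. Writing $\Bg(2l)=h_l\varphi_l$, we obtain
\[
\frac1{\Phi(t)}=\min_{\varphi_0=1,\ \varphi_{n+1}=0}\ \sum_{l=0}^n\Big((w_{2l+1}h_l)^2(\varphi_l-\varphi_{l+1})^2+t^2h_l^2\varphi_l^2\Big).
\]
The choice $\varphi_l-\varphi_{l+1}=(w_{2l+1}h_l)^{-2}/R_i$ for $l\le i$, with $\varphi_l=0$ afterwards, bounds the minimum by $1/R_i+t^2M_i$. Conversely, if $\varphi_l\ge1/2$ for all $l\le i$, then the sum is at least $t^2M_i/4$. Otherwise it is at least $1/(4R_i)$, by the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{eq:Phi}
1/(2A)\le t\,\Phi(t)\le4A\qquad\text{for }t\in[2^{-r}t_*,t_*].
\end{equation}

Let $\BH=-\BT$ and $\BH'=\BH+2\Bxi_0\Bxi_0^*$. The matrix $\BH$ is invertible and $\BH^{-1}$ exchanges even and odd indices, so $\det\BH'=\det\BH\ne0$. Therefore
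\[
\BP_0(\BH)-\BP_0(\BH')=\frac1\pi\int_0^\infty\operatorname{Re}\big[(\BH'-\ii t)^{-1}-(\BH-\ii t)^{-1}\big]\,dt .
\]
The even part of $(\BH-\ii t)^{-1}\Bxi_0$ is $\ii t\Bg_t$. By the Sherman--Morrison formula, the block of this difference on the even indices is
\[
\frac2\pi\int_0^\infty\frac{t^2\,\Bg_t\Bg_t^*}{1+4t^2\Phi(t)^2}\,dt .
\]
By \eqref{eq:Phi}, its squared Frobenius norm is at least $c\iint(tt')^2\ip{\Bg_t,\Bg_{t'}}^2\,dt\,dt'$, where both variables range over $[2^{-r}t_*,t_*]$. When $16A^2\le t'/t\le32A^2$, \eqref{eq:Phi} also gives
\[
\ip{\Bg_t,\Bg_{t'}}=\frac{\Phi(t)-\Phi(t')}{t'^2-t^2}\ge c\,t^{-3}.
\]
The double integral is thus at least $c\int dt/t$ over $[2^{-r}t_*,t_*/(32A^2)]$, which proves the lemma.
\end{proof}

Let $\sigma_0,\dots,\sigma_n$ be the walk with steps $\pm1$ that starts at $0$ and travels in turn to $1,-1,2,-2,\dots,r,-r$. It has $n=r(2r+1)$ steps. Let $(w_{2l-1},w_{2l})$ be $(\sqrt2,1)$ if step $l$ goes up and $(1,\sqrt2)$ if it goes down, and let $w_{2n+1}=1$. Take $2n+2$ rows of two pairs each, linked by a copy for each weight $1$ and by a butterfly for each weight $\sqrt2$, and add the hubs. Each link is its weight times an orthogonal matrix, so a pair of the first row starts a chain with these weights. The graph is connected and has $O(r^2)$ vertices.

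Here $h_l^2=2^{\sigma_l}$. Summing geometric series along the monotone runs of the walk shows that $M_i$ and $R_i$ are both within absolute factors of $2^{\max_{l\le i}\sigma_l}$. Lemma \ref{lem:string} therefore applies with $t_*=1$ and an absolute $A$. Take $r$ to be a small multiple of $\sqrt N$, and attach a path to a hub to reach $N$ vertices. \qed

\subsection{Proof of Proposition \ref{prop:need}}

(a) Let $w_1=\tau$ and $w_l=\tau^22^{1-l}$ for $l\ge2$. Take pairs $q_0,\dots,q_{2n+1}$, and give the four edges $q_{l-1}^sq_l^{s'}$ the weights $1+ss'w_l/2$. Add two hubs to each end pair. All vertices in pairs then have weighted degree four, and the vectors $\Be_{q_l}$ form a chain with weights $w_l$. We have $(w_{2l+1}h_l)^{-2}=4^l/\tau^2$ for $l\ge0$ and $h_l^2=4^l/\tau^2$ for $l\ge1$. So Lemma \ref{lem:string} applies with $t_*=\tau^2$, $r=2n$ and an absolute $A$. Since $N=4n+8$ and $\BS[\emptyset]\BI=\BP_4(\BL)$, the claim follows.

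(b) Let $n=2^j$ be large. Link two rows of $n$ pairs by a Hadamard matrix, without hubs. This graph is $n$-regular. Its Laplacian has the eigenvalues $n\pm\sqrt n$ on the span of the $\Be_q$, and the eigenvalues $0$, $n$ and $2n$ on the signals that are constant on pairs. Let $G$ consist of two replicas of it, with an edge between corresponding vertices. Then $N=8n$, and the eigenvalues of $G$ are those above, each increased by $0$ or $2$. The smallest nonzero one is $2$. It is simple, and its eigenvector $\Bv$ equals $\pm N^{-1/2}$ on the two replicas.

The band $(n,2n]$ contains the eigenvalues $n+\sqrt n$, $n+\sqrt n+2$, $n+2$ and $2n$. For any vertex $x$, the first two contribute to $\BQ_{j+1}\Bd_x$ a vector supported on the replica of $x$, which has $2n$ entries of modulus $1/(4\sqrt n)$. The last two contribute a vector of $\ell^1$ norm at most three. Indeed, within one replica the projection for $n$ is the average over pairs minus the average over rows, and the projection for $2n$ has entries $\pm1/(4n)$. Hence, for large $n$,
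\[
\abs{\ip{\BS[G][(j+1)]\Bd_x,\Bv}}=\abs{\ip{\abs{\BQ_{j+1}\Bd_x},\Bv}}\ge\frac{\sqrt n/2-3}{\sqrt{8n}}\ge\frac16 .
\]
Let $\tG$ have one more edge between the replicas. Since $\Bv$ takes different values at its ends, the smallest nonzero eigenvalue of $\tG$ exceeds $2$. All outputs on $\tG$ are then constant, and so orthogonal to $\Bv$. Thus $\err_1(G,\tG;\BI)\ge1/6$. \qed

\section{Conclusion}

On sparse unweighted graphs, scattering needs neither continuous filters nor a spectral gap in order to be stable to edits. The integrality of the Laplacian is enough. The resulting rate is a power of $N$ for one filter, and for any fixed depth on planar graphs. In general it is an iterated logarithm, and the number of iterations is linear in the depth.

The results have some limitations. First, we determine the height of the tower only between $m-1$ and $2m$. The gap comes from Proposition \ref{prop:bank}(b), where we do not know whether two exponentials are needed. It resembles the gap between the cost of the fast Fourier transform and Ailon's lower bound for circuits of given condition number \cite{Ail14}. Second, our lower bounds use a cutoff at $4$, so for a normalization such as $\omega=\pi$ we have only the upper bounds. Third, Theorem \ref{thm:main} concerns a fixed bound on the average degree and features with small $\kappa$. It does not address a single signal on a random graph of growing degree, which is the setting of the edge experiment in \cite{ZouL18}.

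\begin{thebibliography}{99}

\bibitem{Mal12} S.~Mallat, ``Group invariant scattering,'' \emph{Comm. Pure Appl. Math.}, vol.~65, pp.~1331--1398, 2012.

\bibitem{ZouL18} D.~Zou and G.~Lerman, ``Graph convolutional neural networks via scattering,'' arXiv:1804.00099, 2018.

\bibitem{HamVG11} D.~K. Hammond, P.~Vandergheynst, and R.~Gribonval, ``Wavelets on graphs via spectral graph theory,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~30, pp.~129--150, 2011.

\bibitem{GamRB19} F.~Gama, A.~Ribeiro, and J.~Bruna, ``Diffusion scattering transforms on graphs,'' in \emph{ICLR}, 2019.

\bibitem{GamBR19} F.~Gama, J.~Bruna, and A.~Ribeiro, ``Stability of graph scattering transforms,'' arXiv:1906.04784, 2019.

\bibitem{PerTG19} M.~Perlmutter, A.~Tong, F.~Gao, G.~Wolf, and M.~Hirn, ``Understanding graph neural networks with generalized geometric scattering transforms,'' arXiv:1911.06253, 2019.

\bibitem{KokK23} C.~Koke and G.~Kutyniok, ``Graph scattering beyond wavelet shackles,'' arXiv:2301.11456, 2023.

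\bibitem{KenTD21} H.~Kenlay, D.~Thanou, and X.~Dong, ``Interpretable stability bounds for spectral graph filters,'' in \emph{ICML}, 2021.

\bibitem{DavK70} C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, pp.~1--46, 1970.

\bibitem{Luc94} W.~L\"uck, ``Approximating $L^2$-invariants by their finite-dimensional analogues,'' \emph{Geom. Funct. Anal.}, vol.~4, pp.~455--481, 1994.

\bibitem{Tho08} A.~Thom, ``Sofic groups and diophantine approximation,'' \emph{Comm. Pure Appl. Math.}, vol.~61, pp.~1155--1171, 2008.

\bibitem{AbeTV} M.~Ab\'ert, A.~Thom, and B.~Vir\'ag, ``Benjamini--Schramm convergence and pointwise convergence of the spectral measure,'' preprint.

\bibitem{BruL17} J.~Bruna and X.~Li, ``Community detection with graph neural networks,'' arXiv:1705.08415, 2017.

\bibitem{And67} P.~W. Anderson, ``Infrared catastrophe in Fermi gases with local scattering potentials,'' \emph{Phys. Rev. Lett.}, vol.~18, pp.~1049--1051, 1967.

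\bibitem{LipT80} R.~J. Lipton and R.~E. Tarjan, ``Applications of a planar separator theorem,'' \emph{SIAM J. Comput.}, vol.~9, pp.~615--627, 1980.

\bibitem{BilL06} Y.~Bilu and N.~Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol.~26, pp.~495--519, 2006.

\bibitem{SuSH79} W.~P. Su, J.~R. Schrieffer, and A.~J. Heeger, ``Solitons in polyacetylene,'' \emph{Phys. Rev. Lett.}, vol.~42, pp.~1698--1701, 1979.

\bibitem{CamGI07} L.~Campos Venuti, S.~M. Giampaolo, F.~Illuminati, and P.~Zanardi, ``Long-distance entanglement and quantum teleportation in $XX$ spin chains,'' \emph{Phys. Rev. A}, vol.~76, 052328, 2007.

\bibitem{Wil75} K.~G. Wilson, ``The renormalization group: Critical phenomena and the Kondo problem,'' \emph{Rev. Mod. Phys.}, vol.~47, pp.~773--840, 1975.

\bibitem{Ail14} N.~Ailon, ``An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model,'' arXiv:1403.1307, 2014.

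\end{thebibliography}

\end{document}
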